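\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title{Bayesian Learning Curves and Hyperparameter Selection\\ by Differential Description Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential description length (DDL) predicts the generalization error of a learner from the cost of encoding the last part of its training set. This presumes that the error does not rise suddenly when data is added, and that selecting a model does not spoil the prediction. We study both points for Bayes codes with an arbitrary prior, assuming only a lower bound on likelihood ratios, such as label smoothing provides. We prove that the expected excess error satisfies $r_n\le C(r_m+(n-m)/n)$ for all $m<n$. Up to constant factors and a resolution of $n^{-1/2}$, this and boundedness are the only restrictions on the shape of a Bayesian learning curve. Selection can nevertheless fail. Among $M$ codes of bounded redundancy, marginal likelihood picks a good predictor if $M\ll\sqrt n$, but both it and DDL can pick one with constant excess error if $M\gg\sqrt n$. The remedy is to make the choice $j$ samples before training ends. We prove an oracle inequality for the model so chosen and then trained on all the data. The price of selection is of order $(\log M)/j$, and we show that this term is necessary.
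\end{abstract}

\section{Introduction}

The minimum description length (MDL) principle selects the model that encodes the training data most briefly \citep{Rissanen78,Grunwald07}. In machine learning the quantity of interest is instead the loss on new data. \citet{Abolfazli19} proposed to estimate it by the \emph{differential description length} (DDL), the codelength per sample of the labels $y_{m+1},\ldots,y_n$ once the first $m$ labels are known. The hyperparameter with the smallest DDL is chosen, and the corresponding model, trained on all $n$ samples, is used for prediction. For Bayesian models the same criterion was later studied as cumulative cross-validation \citep{Fong20} and as conditional marginal likelihood \citep{Lotfi22}. A version for autoregression had been analyzed by \citet{Ing07}.

The mean of DDL is the average of the learning curve over the sample sizes $m,\ldots,n-1$. Two questions therefore stand between DDL and the generalization error. Can the curve be much higher at $n$ than it was shortly before? And if every candidate is good at $n$, is the \emph{selected} candidate good?

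In this paper we answer these questions for Bayes codes. The prior is arbitrary, there is no condition on dimension or smoothness, and the model need not be correct. We assume that likelihood ratios are bounded below by some $\delta>0$. Let $r_n$ be the expected excess log-loss of the posterior predictive after $n$ samples. Our main result is
\begin{equation}
\boxed{\,r_n\le \frac{96}{\delta^2}\left(r_m+\frac{n-m}{n}\right)\qquad\text{for all }0\le m<n.\,}\label{eq:main}
\end{equation}
A Bayesian learning curve can fall abruptly, but up to a constant factor it can rise only linearly in $\log n$. Conversely, every bounded curve of this kind is close to a Bayesian learning curve (Theorem~\ref{thm:shape}). The answer to the second question is no, once there are many more than $\sqrt n$ candidates (Theorem~\ref{thm:lower} and Proposition~\ref{prop:few}). It becomes yes, even for nearly exponentially many candidates, if DDL is computed on a short window that stops a little before the end of the data (Theorem~\ref{thm:oracle}).

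Bayesian learning curves decrease when averaged over the prior, but for a fixed data distribution they need not, even in coin tossing \citep[Section~6.7]{Viering23}. Large increases under misspecification were found by \citet{GrunwaldOmmen17}. Monotonicity has been proved for certain maximum likelihood estimators \citep{Sellke25}, and in some settings it can be enforced by changing the learner \citep{Mhammedi21,Bousquet22}. We know of no earlier inequality like (\ref{eq:main}) for an arbitrary prior and a fixed data distribution. The classical passage from codelength to risk controls an average of the predictors over sample sizes \citep{Barron87,YangBarron99}. It gives better constants than ours to anyone willing to predict with that average, but does not cover the final predictor. \citet{Yang26} relate prequential codelength to PAC-MDL bounds for nearly interpolating learners. Overfitting caused by selection among Bayesian models was documented experimentally by \citet{Piironen17}.

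\section{Theory}

The samples $z_i=(x_i,y_i)$ are iid from a law $P$, and $z^n=(z_1,\ldots,z_n)$. We write $[n]=\{1,\ldots,n\}$ and use natural logarithms. A \emph{Bayes code} is given by conditional densities $p_\theta(y|x)$ and a prior $\pi$. Its codelength is
\[
C_U(n)=-\log\int\prod_{i=1}^n p_\theta(y_i|x_i)\,\pi(d\theta),
\]
and its predictor is the posterior predictive. We measure losses relative to a reference predictor $p^*$, and put $L_\theta(z)=p_\theta(y|x)/p^*(y|x)$. Our one assumption is that for some $\delta\in(0,1)$ and $\pi$-almost every $\theta$,
\begin{equation}
L_\theta(z)\ge\delta\quad\text{almost surely},\qquad E[L_\theta(z)]\le 1.\label{eq:A}
\end{equation}
The second condition is automatic if $p^*$ is the true conditional law. It also holds if $p^*$ minimizes the generalization error over a convex set containing all the $p_\theta$ \citep{Li99}. For classifiers that give every label probability at least $\delta$, the first condition holds for every $P$. None of the procedures below needs to know $p^*$.

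\subsection{Codelength and Generalization Error}

Let $f_n=\int\prod_{i\le n}L_\theta(z_i)\,\pi(d\theta)$. The excess generalization error for the given training set, its mean, and the redundancy are
\[
\rho_n=E\left[\left.\log\frac{f_n}{f_{n+1}}\right|z^n\right],\qquad r_n=E\rho_n,\qquad R_n=-E\log f_n=\sum_{t<n}r_t .
\]
By (\ref{eq:A}) and Jensen's inequality, $0\le\rho_n\le\log(1/\delta)$. The DDL of the window $(m,n]$ is $(C_U(n)-C_U(m))/(n-m)$. Subtracting the loss of $p^*$ from the numerator gives
\[
\Delta(m,n)=\log(f_m/f_n),\qquad E\Delta(m,n)=R_n-R_m .
\]

\begin{theorem}\label{thm:main}
Every Bayes code that satisfies (\ref{eq:A}) satisfies (\ref{eq:main}). Moreover, for all $0\le m<n$,
\begin{equation}
r_{n-1}\le\frac{48}{\delta}\left(\frac{R_n-R_m}{n-m}+\frac{n-m}{n}\right).\label{eq:ddl}
\end{equation}
\end{theorem}

Thus the expected excess DDL of any window bounds the error at the end of that window. The additive term is the relative length of the window. For ordinary MDL, where $m=0$, it equals one.

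\subsection{Analysis}

The codelength has no evident convexity in $n$. We therefore introduce a second variable, a noise level, in which it is nearly concave, and show that samples can be traded for noise. The trade is related to comparisons between noise and erasure in information theory \citep{Samorodnitsky16,Polyanskiy17}. To make it hold with high probability, as selection will require, we combine a forward and a backward martingale in the manner of \citet{Lyons88}.

Write $A\preceq_\kappa B$ if $Ee^{(A-B)/\kappa}\le1$. This is an exponential stochastic inequality \citep{GrunwaldMehta20}. By H\"older's inequality such relations can be added, and their subscripts add. By Jensen's inequality, relations with the same subscript can be averaged. If $A_h\preceq_\kappa B_h$ for $h\in[M]$, then for any random index $\hat h$,
\begin{equation}
E[A_{\hat h}-B_{\hat h}]\le\kappa\log\sum_h Ee^{(A_h-B_h)/\kappa}\le\kappa\log M .\label{eq:max}
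\end{equation}

\paragraph{The noise level.}
Put $\tilde L_\theta=(L_\theta-\delta)/(1-\delta)$, which is nonnegative with mean at most one. For a set $B$ of samples let $g_B=\int\prod_{i\in B}\tilde L_\theta(z_i)\,\pi(d\theta)$. For $\tau\in\mathbb R$ let $s=e^\tau/(1+e^\tau)$ and
\begin{equation}
f_S(\tau)=\int\prod_{i\in S}\bigl(s+(1-s)\tilde L_\theta(z_i)\bigr)\pi(d\theta)
=\sum_{A\subseteq S}s^{|A|}(1-s)^{|S|-|A|}g_{S\setminus A}.\label{eq:expand}
\end{equation}
Write $f_t(\tau)=f_{[t]}(\tau)$ and $F_t(\tau)=\log f_t(\tau)$. The original code corresponds to the value $\tau_0$ at which $s=\delta$. When $\tau$ is omitted it is $\tau_0$, unless stated otherwise.

For $S=[t]$, the normalized terms of (\ref{eq:expand}) form a distribution on $A$. We think of $A$ as the set of erased samples, those explained by $p^*$ and not by $\theta$. Let $\langle\cdot\rangle$ be the mean under this distribution, and let $K=|A|$. Sample $i$ is erased with probability $sf_{[t]\setminus\{i\}}(\tau)/f_t(\tau)$. Define
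\[
\Gamma_{t,i}(\tau)=s\,\frac{f_{[t]\setminus\{i\}}(\tau)}{f_t(\tau)}-s,\qquad
\Gamma_t=\Gamma_{t,t},\qquad
\Lambda_t=\frac1t\sum_{i=1}^t\Gamma_{t,i}=\frac{\langle K\rangle}{t}-s .
\]
These lie in $[-1,1]$. Differentiating (\ref{eq:expand}) gives
\begin{equation}
F_t'(\tau)=t\Lambda_t(\tau),\qquad F_t''(\tau)=\langle K^2\rangle-\langle K\rangle^2-ts(1-s)\ge-t/4.\label{eq:convex}
\end{equation}

The variable $\Gamma_t$ also measures generalization error. At $\tau_0$, let $u=f_t/f_{t-1}$ and let $E_{t-1}$ denote expectation given $z^{t-1}$. Then $u\ge\delta$ and $E_{t-1}u\le1$. With $\phi(u)=u-1-\log u$ we have
\begin{equation}
\rho_{t-1}=E_{t-1}\phi(u)+(1-E_{t-1}u).\label{eq:phi}
\end{equation}
Furthermore,
\[
\Gamma_t=\frac{\delta(u-1)^2}{u}+\delta(1-u)\ge-\delta\log u,\qquad
\Gamma_t^2\le\frac{\delta(u-1)^2}{u}\le\frac{(u-1)^2}{\max(u,1)}\le2\phi(u).
\]
Consequently
\begin{equation}
\delta\rho_{t-1}\le E_{t-1}\Gamma_t\le2\rho_{t-1},\qquad E_{t-1}\Gamma_t^2\le E_{t-1}\Gamma_t.\label{eq:gamma}
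\end{equation}
By exchangeability $\lambda_t:=E\Lambda_t$ equals $E\Gamma_t$, so $\delta r_{t-1}\le\lambda_t\le2r_{t-1}$.

\paragraph{Trading samples for noise.}
More samples increase the redundancy and more noise decreases it. The first lemma gives a rate of exchange that does not depend on the model.

\begin{lemma}\label{lem:trade}
Let $0\le m<n$. Let $U_{m+1},\ldots,U_n$ be standard exponential variables, independent of each other and of the data, and let $V=\sum_{t=m+1}^nU_t/(3t)$. Write $E_U$ for the average over these variables alone. For every $\tau$,
\[
F_n(\tau)\preceq_4E_UF_m(\tau-V).
\]
\end{lemma}

\begin{proof}
First fix numbers $\tau_{m+1},\ldots,\tau_n$. Evaluate $\Gamma_t$, $\Lambda_t$ and $u_t=f_t/f_{t-1}$ at $\tau_t$. We claim that both of the products
\[
\Pi_1=\prod_{t=m+1}^n(1-\Gamma_t/6)e^{\Lambda_t/6},\qquad
\Pi_2=\prod_{t=m+1}^n\frac{\sqrt{u_t}}{1-\Gamma_t/6}
\]
have mean at most one.

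Let $\mathcal G_t$ be the $\sigma$-field of events invariant under permutations of $z_1,\ldots,z_t$. Then $E[\Gamma_t|\mathcal G_t]=\Lambda_t$, so factor $t$ of $\Pi_1$ has conditional mean $(1-\Lambda_t/6)e^{\Lambda_t/6}\le1$. All later factors are $\mathcal G_t$-measurable. Removing the factors in increasing order gives $E\Pi_1\le1$.

For factor $t$ of $\Pi_2$, write $u=u_t\ge s$, $\beta=s/6$ and $c=1/2-\beta>0$. Then
\[
\bigl(1+c(u-1)\bigr)(1-\Gamma_t/6)=\frac{1+u}2-\beta\Bigl(\frac12+\beta\Bigr)\frac{(u-1)^2}{u}\ge\sqrt u .
\]
The inequality holds because $(u-1)^2/u\le(4/s)(\sqrt u-1)^2$, so the subtracted term is at most $\frac49(\sqrt u-1)^2$. The factor is therefore at most $1+c(u-1)$, whose mean given $z^{t-1}$ is at most one. Removing the factors in decreasing order gives $E\Pi_2\le1$.

By the Cauchy--Schwarz inequality $E\sqrt{\Pi_1\Pi_2}\le1$. In view of (\ref{eq:convex}), this says
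\begin{equation}
\sum_{t=m+1}^n\left[F_t(\tau_t)+\frac{F_t'(\tau_t)}{3t}-F_{t-1}(\tau_t)\right]\preceq_40.\label{eq:path}
\end{equation}
Now take $\tau_{n+1}=\tau$ and $\tau_t=\tau_{t+1}-U_t/(3t)$, and average (\ref{eq:path}) over the $U_t$. Since $F_t'$ is bounded, integration by parts in $U_t$ gives
\[
E_U\left[F_t(\tau_t)+F_t'(\tau_t)/(3t)\right]=E_UF_t(\tau_{t+1}).
\]
The averaged sum telescopes to $F_n(\tau)-E_UF_m(\tau-V)$.
\end{proof}

Together with (\ref{eq:convex}), this bounds $\Lambda_n$ by the codelength of the \emph{preceding} samples.

\begin{lemma}\label{lem:past}
Let $0\le m<n$ and $k=n-m$. There is a random variable $\Omega\le1$ such that
\[
\frac k4\Lambda_n\preceq_5\Delta(m,n)+\frac{k^2}{128n}+\Omega .
\]
If $m\ge2$, then also $E\Omega\le4r_{m-1}+2r_{m-2}+1/m$.
\end{lemma}

\begin{proof}
Let $\epsilon=k/(4n)$, $v=\epsilon-V$ and $H(v)=F_m(\tau_0+v)-F_m(\tau_0)$. By (\ref{eq:convex}) and Lemma~\ref{lem:trade},
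\[
\frac k4\Lambda_n-\frac{k^2}{128n}\le F_n(\tau_0+\epsilon)-F_n(\tau_0)\preceq_4\Delta(m,n)+E_UH(v).
\]
Fix $v\le0$, and let $s'\le\delta$ correspond to $\tau'=\tau_0+v$. Then $f_m(\tau_0)=E_Sf_S(\tau')$, where $S$ contains each element of $[m]$ independently with probability $(1-\delta)/(1-s')$. Since $E[f_m(\tau')\,|\,(z_i)_{i\in S}]\le f_S(\tau')$, convexity of $1/x$ gives
\[
Ee^{H(v)}\le E_SE\bigl[f_m(\tau')/f_S(\tau')\bigr]\le1 .
\]
Hence $E_U[H(v)1\{v\le0\}]\preceq_10$, and the stated relation holds with $\Omega=E_U[H(v)1\{v>0\}]$.

Since $\log(1+x)\ge3x/4$ on $[0,1/3]$,
\begin{equation}
E_Ue^{mv}\le e^{m\epsilon}\bigl(1+m/(3n)\bigr)^{-k}\le1.\label{eq:over}
\end{equation}
For $v>0$ we have $H(v)\le mv\le e^{mv}$, so $\Omega\le1$.

For the bound on the mean, use the erasure distribution of $m$ samples at $\tau_0$. Put $W=K/m-\delta\in[-1,1]$ and $x=mv>0$. Then
\[
H(v)=\log\langle e^{vK}\rangle-m\log(1-\delta+\delta e^v)\le\langle e^{xW}\rangle-1\le x\Lambda_m+e^x\langle W^2\rangle .
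\]
As $\lambda_m\ge0$, (\ref{eq:over}) gives $E\Omega\le\lambda_m+E\langle W^2\rangle$. Let $\xi_i=1\{i\in A\}$. We have $E\langle\xi_i\rangle=\delta+\lambda_m$ and
\[
\langle\xi_{m-1}\xi_m\rangle=\delta^2f_{m-2}/f_m=(\delta+\Gamma_{m-1})(\delta+\Gamma_m).
\]
Using $\Gamma_{m-1}\le1$ and $E_{m-1}\Gamma_m\ge0$, we get
\[
E\langle(\xi_{m-1}-\delta)(\xi_m-\delta)\rangle=\delta\lambda_{m-1}-\delta\lambda_m+E[\Gamma_{m-1}\Gamma_m]\le\lambda_{m-1}+\lambda_m .
\]
By exchangeability $E\langle W^2\rangle\le1/m+\lambda_{m-1}+\lambda_m$. Finally, $\lambda_t\le2r_{t-1}$.
\end{proof}

In the other direction, $\Lambda_m$ bounds the codelength of the \emph{following} samples.

\begin{lemma}\label{lem:future}
Let $1\le m<n$, $k=n-m$ and $c=\sum_{i=1}^km/(m+i)\le k$. Then
\[
\Delta(m,n)\preceq_1\frac1\delta\left(c\Lambda_m+\frac{k^2}n\right).
\]
\end{lemma}

\begin{proof}
For $S\subseteq[n]$ of size $m$ put
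\[
G_S=\sum_{B\subseteq S}\delta^{n-|B|}(1-\delta)^{|B|}g_B\binom n{|B|}\Big/\binom m{|B|}.
\]
A set $B$ of size at most $m$ lies in a fraction $\binom m{|B|}/\binom n{|B|}$ of the sets $S$. So the average of $G_S$ over $S$ is at most $f_n$, and exchangeability gives $\log(G_{[m]}/f_n)\preceq_10$. With the erasure distribution of $m$ samples,
\[
\log\frac{f_m}{G_{[m]}}=-\log\left\langle\prod_{i=1}^k\frac{\delta(m+i)}{K+i}\right\rangle
\le\sum_{i=1}^k\left(\frac{\langle K\rangle+i}{\delta(m+i)}-1\right)
=\sum_{i=1}^k\frac{m\Lambda_m+(1-\delta)i}{\delta(m+i)},
\]
by Jensen's inequality and $\log x\le x-1$. Add the two bounds and use $i/(m+i)\le k/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n-m\le2$, then (\ref{eq:ddl}) follows from $r_{n-1}\le R_n-R_m$. Otherwise apply Lemma~\ref{lem:past} to the window $(m+2,n]$, whose length $k$ is at least $(n-m)/3$. Since $1/(m+2)\le(k+1)/n\le2k^2/n$, taking means gives
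\[
\frac{k\delta}4r_{n-1}\le R_n-R_{m+2}+4r_{m+1}+2r_m+\frac{3k^2}n\le4(R_n-R_m)+\frac{3k^2}n .
\]
This proves (\ref{eq:ddl}). Next, taking means in Lemma~\ref{lem:future} for the window $(m+1,n+1]$ gives
\begin{equation}
\frac{R_{n+1}-R_{m+1}}{n-m}\le\frac1\delta\left(2r_m+\frac{n-m}{n+1}\right).\label{eq:avg}
\end{equation}
Inserting this in (\ref{eq:ddl}) for the same window gives (\ref{eq:main}).
\end{proof}

\subsection{The Possible Learning Curves}

We now show that (\ref{eq:main}) is essentially the only restriction. The construction uses random polynomials over a finite field, as in the secret sharing scheme of \citet{Shamir79}.

\begin{theorem}\label{thm:shape}
Let $J(1)\le J(2)\le\cdots$ satisfy $0\le J(n)\le(1-\delta)n$, and let $n_0$ be any horizon. There are a law $P$ on finite alphabets and a Bayes code satisfying (\ref{eq:A}), with $p^*$ the true conditional law, such that for all integers $1\le w<n\le n_0$,
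\[
J(n-w)-\frac nw-1\le n\bigl(1-\delta e^{r_{n-1}}\bigr)\le J(n+w)+\frac nw+1 .
\]
\end{theorem}

\begin{proof}
For $b=0,1,\ldots$ let $n_b$ be the first $n$ with $J(n)\ge b+1$, or $\infty$ if there is none. Define
\[
a_0=1,\qquad a_{b+1}=a_b\,\frac{\delta(b+1)}{(1-\delta)(n_b-b)} .
\]
Since $n_b\ge(b+1)/(1-\delta)$, this sequence is nonnegative and nonincreasing. Let $x$ and $y$ be independent and uniform on the field with $q$ elements. The prior draws $d\in\{0,\ldots,n_0\}$ with $\Pr(d\ge b)=a_b$ for $b\le n_0$. It then draws a uniform polynomial $\theta$ of degree less than $d$, which is the zero polynomial if $d=0$. Put $p_\theta(y|x)=\delta/q+(1-\delta)1\{y=\theta(x)\}$.

Fix $n_0$ and let $q\to\infty$. Outside an event of probability $O(1/q)$, the $x_i$ are distinct, and for no $d$ do $d+1$ of the samples lie on a polynomial of degree less than $d$. By interpolation we then have $g_B=a_{|B|}$ for every $B\subseteq[n_0]$, so $f_n$ equals the constant
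\[
\bar f_n=\sum_b\binom nb\delta^{n-b}(1-\delta)^ba_b .
\]
Since $|\log f_n|=O(\log q)$ always, $r_{n-1}\to\log(\bar f_{n-1}/\bar f_n)$. Let $\mu$ be the distribution of $b$ proportional to the terms of $\bar f_n$. From $\binom{n-1}b=(1-b/n)\binom nb$ we see that $n(1-\delta\bar f_{n-1}/\bar f_n)$ is the mean of $\mu$.

For $0\le b\le n$ we have $\mu(b+1)=\mu(b)(n-b)/(n_b-b)$. If $b<\lfloor J(n-w)\rfloor$, then $n_b\le n-w$ and $\mu(b)\le(1-w/n)\mu(b+1)$. If $b\ge\lfloor J(n+w)\rfloor$, then $n_b>n+w$ and $\mu(b+1)\le\mu(b)\,n/(n+w)$. Summing these geometric tails shows that the mean of $\mu$ lies between $J(n-w)-n/w$ and $J(n+w)+n/w$. It remains to take $q$ large.
\end{proof}

To compare the two theorems, let $\delta\le1/4$. Call a sequence $(\psi_n)_{n\ge1}$ \emph{slowly rising} if
\[
0\le\psi_n\le\log\frac1{2\delta},\qquad \psi_n\le\psi_m+\log\frac nm\quad(m<n).
\]
Every Bayesian learning curve is within a constant factor of such a sequence. Indeed, let $\psi_n$ be the smaller of $\log\frac1{2\delta}$ and $\min_{1\le m\le n}(r_m+\log\frac nm)$. It is slowly rising, and (\ref{eq:main}) together with $r_n\le\log(1/\delta)$ gives $\psi_n\le r_n\le96\delta^{-2}\psi_n$.

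Conversely, let $\psi$ be slowly rising. The derivative of $\log(1-\delta e^x)$ lies in $[-1,0]$ when $\delta e^x\le1/2$, so $J(n)=n(1-\delta e^{\psi_n})$ is nondecreasing. Theorem~\ref{thm:shape} with $w=\lceil\sqrt n\rceil$ gives a Bayes code with
\[
\psi_{n+w}-O_\delta(n^{-1/2})\le r_{n-1}\le\psi_{n-w}+O_\delta(n^{-1/2})\qquad(3\le n\le n_0).
\]
In particular, the additive terms in Theorem~\ref{thm:main} cannot be dropped. Nor can the inequalities be reversed, since a slowly rising sequence may fall at once.

\section{Hyperparameter Selection}

Suppose each value $h\in[M]$ of a hyperparameter specifies a Bayes code, and that all these codes satisfy (\ref{eq:A}) with the same $p^*$ and $\delta$. Divide the training set as $n=m+k+j$, where $k\ge1$, and put $N=m+k$. We select
\begin{equation}
\hat h\in\arg\min_h\frac{C_U^h(N)-C_U^h(m)}k=\arg\min_h\Delta^h(m,N),\label{eq:select}
\end{equation}
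with ties broken by the index, and predict with model $\hat h$ trained on \emph{all $n$ samples}. We call $j$ the \emph{delay}. The method of \citet{Abolfazli19} is $j=0$. MDL, or maximum marginal likelihood, is $j=m=0$.

\subsection{Selection with a Delay}

\begin{theorem}\label{thm:oracle}
If $j<k$, then
\[
E\rho_n^{\hat h}\le\frac{48}{\delta^2}\left(\min_h\frac{R_N^h-R_m^h}k+\frac{2k}n+\frac{1+6\log M}{j+1}\right).
\]
\end{theorem}

By (\ref{eq:avg}), the first term is at most $(2\min_hr_m^h+k/N)/\delta$. If $\log M=o(n)$, we can take $k=j+1=\lceil\sqrt{n\log(2M)}\rceil$ and obtain
\[
E\rho_n^{\hat h}\le C_\delta\left(\min_hr_m^h+\sqrt{\frac{\log(2M)}n}\right),\qquad m=(1-o(1))n .
\]
Here and below $C_\delta$ depends only on $\delta$. No stability assumption is needed for the step from selection to the fully trained model.

\begin{proof}
Let $D=\min_h(R_N^h-R_m^h)\ge0$ and $B=D+k^2/N+1+5\log M$. By the choice of $\hat h$, $E\Delta^{\hat h}(m,N)\le D$. Apply Lemma~\ref{lem:past} on $(m,N]$, Lemma~\ref{lem:future} on $(N,n+1]$, and Lemma~\ref{lem:past} on $(m,n+1]$, each time together with (\ref{eq:max}). Since $j+1\le k$, this gives in turn
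\begin{align}
E\Lambda_N^{\hat h}&\le4B/k,\nonumber\\
E\Delta^{\hat h}(N,n+1)&\le(4B+k^2/N)/\delta+\log M\le5B/\delta,\nonumber\\
E\Lambda_{n+1}^{\hat h}&\le\frac4k\left(B+\frac{5B}\delta\right)\le\frac{24B}{\delta k}.\label{eq:lam}
\end{align}

The variable $\Lambda_{n+1}$ averages over all samples, including those used for selection. We pass to the last $j+1$ of them. Given the unordered data, these form a uniformly random subset. Maclaurin's inequality says that the mean product over a random subset of nonnegative numbers is at most the corresponding power of their average. So for each $h$,
\[
E\Bigl[\prod_{i=N+1}^{n+1}(1+\Gamma_{n+1,i}^h/2)\Bigm|\mathcal G_{n+1}\Bigr]\le e^{(j+1)\Lambda_{n+1}^h/2}.
\]
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\sum_{i=N+1}^{n+1}\left(\frac{\Gamma^h_{n+1,i}}2-\frac{(\Gamma^h_{n+1,i})^2}4\right)\preceq_1\frac{j+1}2\Lambda^h_{n+1}.
\]
Now put $h=\hat h$, which is a function of $z^N$. All the terms on the left have the same mean as the term $i=n+1$. By (\ref{eq:gamma}) that mean is at least $\delta E\rho_n^{\hat h}/4$. Thus (\ref{eq:max}) gives
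\[
\delta E\rho_n^{\hat h}\le2E\Lambda_{n+1}^{\hat h}+\frac{4\log M}{j+1}.
\]
The theorem follows from (\ref{eq:lam}) and $N\ge n/2$.
\end{proof}

\subsection{Why the Delay Is Needed}

The last term of Theorem~\ref{thm:oracle} cannot be avoided, even for binary labels, bounded losses and correct models. In the following example the label is pure noise, and the hyperparameter chooses a group of features. It is a random energy model \citep{Derrida81} at its critical point. Below, $c$ and $C$ are positive absolute constants.

\begin{theorem}\label{thm:lower}
Let $M,k,j$ depend on $n$ so that $\ell:=\log(M/\sqrt n)\to\infty$ and $k\ge3000(j+\ell)$. There are a law $P$ with binary labels and $M$ Bayes codes, each giving prior mass $1/2$ to the true conditional law $p^*$ and satisfying (\ref{eq:A}) with $\delta=1/2$, such that
\[
r_t^h\le\frac C{\sqrt n}\ \text{ for all $h$ and $t$},\qquad\text{but}\qquad
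E\rho_n^{\hat h}\ge(1-o(1))\min\left\{\frac18,\frac{\ell}{200j}\right\}.
\]
For $j=0$ the minimum is $1/8$.
\end{theorem}

When $M\ge n$ we have $\ell\ge\frac12\log M$, so the order $(\log M)/j$ in Theorem~\ref{thm:oracle} is exact. The case $j=0$ includes MDL, and DDL with any fixed ratio $m/n<1$, whenever $M\gg\sqrt n$ and $\log M=o(n)$.

\begin{proof}
\emph{The model.} Put $T=e^\ell$, $\gamma^2=\min\{1/4,\ell/(100j)\}$ and $\sigma=\gamma\sqrt N$. Then
\[
\sigma^2\ge k\gamma^2\ge30\ell,\qquad j\gamma^2\le\ell/100,\qquad N\ge n/2 .
\]
Let $p=(1+\gamma)/2$ and $I=p\log(1+\gamma)+(1-p)\log(1-\gamma)\ge\gamma^2/2$. There are $M_0=\lceil\sigma T\rceil\le M$ groups, each of $d=\lceil e^{NI}\rceil$ features $x^{h,a}$. The features and the label are independent uniform signs. Code $h$ gives mass $1/2$ to $p^*=1/2$, and mass $1/(2d)$ to each predictor $(1+\gamma yx^{h,a})/2$, $a\in[d]$. The remaining $M-M_0$ codes are copies of the first. Thus
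\[
2f_t^h=1+\sum_av_t^{h,a},\qquad v_t^{h,a}=\frac1d\prod_{i\le t}(1+\gamma y_ix_i^{h,a}),
\]
and the processes $v^{h,a}$ are iid. The posterior weight of feature $a$ is $w_a=v_t^{h,a}/(2f_t^h)$. Averaging over a new sample,
\begin{equation}
\rho_t^h=-\frac12E_x\log\Bigl(1-\gamma^2\bigl(\textstyle\sum_aw_ax^{h,a}\bigr)^2\Bigr)\in\Bigl[\tfrac12\gamma^2\sum_aw_a^2,\ \gamma^2\sum_aw_a^2\Bigr].\label{eq:weights}
\end{equation}

For one feature, let $P^*$ be the law under which it agrees with the label with probability $p$. Then $d\,E[\chi]=E^*[\chi/v_t]$ for every nonnegative function $\chi$ of its first $t$ agreements. Under $P^*$ we have $\log(dv_t)=tI+b(A_t-tp)$, where $A_t$ is binomial$(t,p)$ and $b=\log\frac{1+\gamma}{1-\gamma}\in[2\gamma,2.2\gamma]$. We use the standard consequences of Stirling's formula \citep[see][Section~17.5]{Cover06}
\begin{equation}
\frac1{\sqrt{2t}}\exp\left(-\frac{(i-tp)^2}{tp(1-p)}\right)\le P^*(A_t=i)\le\frac C{\sqrt t}\qquad(0\le i\le t).\label{eq:binom}
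\end{equation}
For $t\ge N/2$, the upper bound shows that $\log v_t$ falls in any given unit interval with $P^*$-probability at most $C/\sigma$.

\emph{Every code is good.} Since $w_a\le\min(1,v_t^{h,a})$, (\ref{eq:weights}) gives $r_t^h\le\gamma^2E^*e^{-|\log v_t|}$. For $t\ge N/2$ this expectation is at most $C/\sigma$, by summing over unit intervals. For $t<N/2$, Chebyshev's inequality gives $P^*(\log v_t>-NI/4)\le C/\sigma^2$, and the expectation is at most $C/\sigma^2+e^{-\sigma^2/8}$. In both cases $r_t^h\le C\gamma^2/\sigma\le C/\sqrt n$.

\emph{A large sum has one large term.} Summing over unit intervals also gives, for every $u>0$,
\begin{equation}
d\,P(v_N>u)\le\frac C{\sigma u},\qquad d\,E[v_N^21\{v_N\le u\}]\le\frac{Cu}\sigma.\label{eq:tails}
\end{equation}
Take $u=T^{2/3}$. The probability that some group has two terms $v_N^{h,a}>u$ is at most $CM_0/(\sigma u)^2\to0$. In each group the sum of the terms not exceeding $u$ has mean at most one and variance at most $Cu/\sigma$. The probability that one of these sums exceeds $T^{0.85}$ is therefore at most $CT^{5/3-1.7}\to0$.

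\emph{Some group has a small DDL.} Call a feature \emph{lucky} if $0.9\ell\le\log v_N\le0.9\ell+2$ and $v_m\le1$. For large $n$, the first condition is met by at least $1/b$ values of $A_N$, all with $0\le A_N-Np\le\ell/(2\gamma)\le N/4$. By (\ref{eq:binom}) it has $P^*$-probability at least
\[
\frac c\sigma\exp\left(-\frac{4\ell^2}{3\sigma^2}\right)\ge\frac c\sigma T^{-0.05}.
\]
Given such a value, $A_N-A_m$ is hypergeometric. So $\log(v_N/v_m)$ has conditional mean at least $kI\ge k\gamma^2/2\ge15\ell$ and variance at most $kb^2/4$. With conditional probability tending to one it exceeds $\ell$, and then $v_m\le1$. Changing measure, $d\,P(\text{lucky})\ge cT^{-0.95}/\sigma$. By (\ref{eq:tails}), $d\,P(\text{lucky})\le1/4$ for large $n$.

Consider the event that feature $a$ is the only lucky one in its group, and that the other terms $v_m$ of the group sum to at most $2$. By independence and Markov's inequality, its probability is at least $P(\text{lucky})/4$. These events are disjoint within a group and independent between groups. As $M_0T^{-0.95}/\sigma\to\infty$, one of them occurs with probability tending to one. That group has $f_N^h/f_m^h\ge T^{0.9}/4$.

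\emph{The selected code is bad.} Since $f_m^{\hat h}\ge1/2$, it follows that $2f_N^{\hat h}\ge T^{0.9}/4$ with probability tending to one. The selected group then has one term $v_N\ge T^{0.9}/5$, and its other terms sum to at most $T^{0.85}$. The last $j$ samples are independent of all this. By Markov's inequality, the other terms sum to at most $T^{0.86}$ at time $n$, with probability tending to one. The logarithm of the large term changes by an amount with mean at least $-j\gamma^2\ge-\ell/100$ and variance $jb^2/4\le\ell$. So with probability tending to one that term is still at least $T^{0.88}/5$ at time $n$. Its posterior weight tends to one in probability, and (\ref{eq:weights}) gives $E\rho_n^{\hat h}\ge(1-o(1))\gamma^2/2$.
\end{proof}

\subsection{Selection among Few Models}

With fewer than about $\sqrt n$ candidates, no delay is needed.

\begin{proposition}\label{prop:few}
Let $j=0$ and $D=\min_h(R_n^h-R_m^h)$. Then $E\rho_n^{\hat h}\le C_\delta M\sqrt{(1+D)/k}$.
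\end{proposition}

\begin{proof}
Every Bayes code satisfying (\ref{eq:A}) has
\begin{equation}
r_k\le C_\delta\sqrt{(1+R_k)/k}.\label{eq:root}
\end{equation}
This is trivial if $1+R_k>k$. Otherwise apply (\ref{eq:ddl}) to the window of length $\lceil\sqrt{k(1+R_k)}\rceil$ that ends at $k+1$, and use $R_{k+1}\le R_k+\log(1/\delta)$.

Let $h_0$ attain $D$, and condition on $z^m$. For each $h$, use the equal mixture of the posteriors of $h$ and $h_0$ as a prior for the last $k$ samples. The excess codelength of this mixture is at most $\Delta^{h_0}(m,n)+\log2$. By (\ref{eq:root}) and Jensen's inequality, its final excess error $\bar\rho^{\,h}$ has mean at most $C_\delta\sqrt{(1+D)/k}$. So does $\rho_n^{h_0}$, which is the case $h=h_0$.

Let $u^h$, $u^{h_0}$ and $\bar u$ be the final predictive densities of the three codes, divided by $p^*$. If $\hat h=h$, then $\bar u=\alpha u^h+(1-\alpha)u^{h_0}$ with $\alpha\ge1/2$. Hence
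\[
|u^h-1|\le2|\bar u-1|+|u^{h_0}-1|,\qquad 1-E_nu^h\le2(1-E_n\bar u).
\]
On $[\delta,\infty)$, $\phi(u)$ is within a factor $C_\delta$ of $\min\{|u-1|,(u-1)^2\}$. So (\ref{eq:phi}) gives $\rho_n^h1\{\hat h=h\}\le C_\delta(\bar\rho^{\,h}+\rho_n^{h_0})$. Sum over $h$ and take means.
\end{proof}

The codes of Theorem~\ref{thm:lower} have $D\le\log2$. For bounded $D$ and a window proportional to $n$, selection without delay is therefore always consistent when $M=o(\sqrt n)$, and can be inconsistent when $M/\sqrt n\to\infty$.

\section{Conclusion}

For Bayes codes, DDL controls the generalization error of the final predictor whatever the prior. The reason is that Bayesian learning curves rise slowly, and they have essentially no other general property. A guarantee for each candidate does not pass to the selected one, because among many candidates the shortest codelength can belong to a posterior that has briefly concentrated on a wrong predictor. The effect fades when training continues on samples that played no part in the choice.

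The results have limits. They bound the excess error up to a constant factor, so they are informative when that error is small. We do not know whether averages over long windows satisfy (\ref{eq:main}) with factor one on the earlier average, which would matter for badly misspecified nonconvex models. The oracle in Theorem~\ref{thm:oracle} uses slightly fewer than $n$ samples, and Theorem~\ref{thm:shape} uses large alphabets. Finally, (\ref{eq:A}) excludes Gaussian regression, and our proofs do not apply to networks trained by gradient descent.

\end{document}
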